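\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\MM}{\mathfrak M}
\newcommand{\RR}{\mathbb R}
\newcommand{\sign}{{\rm sign}}

\title{Discriminant Analysis versus Logistic Regression\\ for High Dimensional Dynamic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the distribution of a high dimensional feature vector moves with several covariates, a linear classifier can be trained by estimating the moving moments or by fitting the log-odds directly. For static Gaussian classes at a bounded Mahalanobis distance, Efron showed that the second route loses only a constant factor. Jiang, Chen and Leng asked how the two compare for high dimensional dynamic data. We answer by determining both minimax rates. Let the moments be twice differentiable functions of $d$ covariates with interactions of order at most $r$, and let the discriminant direction have $\ell_1$ norm $O(\sqrt\kappa)$. The minimax excess misclassification rate is $\psi_r=(\kappa^{1+r/2}\log p/n)^{2/(4+r)}$, and a linear programming rule attains it uniformly in the covariates. In the logistic model with exactly the same log-odds functions, the minimax rate is $\psi_d$ for every $r\ge1$. Additivity therefore removes the curse of dimensionality from discriminant analysis and does nothing for logistic regression. On additive Gaussian data, no prior allows Bayesian logistic regression to improve on $\psi_d$ in the worst case. When $d$ diverges slowly, additive discriminant analysis keeps the rate $n^{-2/5+o(1)}$, while the logistic rate is $\exp\{-(1+o(1))\sqrt{8\omega\log n}\}$, with $\omega$ an explicit function of the condition number.
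\end{abstract}

\noindent{\bf Key Words:} {\it Additive model; Curse of dimensionality; Discriminant analysis; High-dimensional data; Logistic regression; Minimax rate; Relative efficiency.}

\section{Introduction}

Measurements on thousands of variables are often recorded together with background covariates, such as age, tumor size or time, that alter their joint distribution. A linear classifier for such data ought to change with the covariates, and there are two classical ways to train one. Linear discriminant analysis (LDA) estimates the class means and the covariance matrix and solves for the discriminant direction. Logistic regression fits that direction to the labels and leaves the law of the features unmodeled. For static Gaussian data, \citet{Efron} computed the efficiency of the second method relative to the first. It is bounded below, whatever the dimension, as long as the Mahalanobis distance between the classes is bounded.

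\citet{JCL} introduced high dimensional dynamic LDA and the dynamic linear programming discriminant (DLPD) rule. Their discussion leaves two questions about logistic regression open. How does it perform under their approximate sparsity condition? And how does its efficiency compare with that of LDA when the data are both high dimensional and non-stationary?

The aim of this paper is to answer both questions at the level of minimax rates. The answer depends on how the $d$ covariates act on the moments. If they interact freely, a local logistic regression is rate optimal. If they interact only up to an order $r<d$, the efficiency of the logistic model at a target excess risk $\epsilon$, measured as a ratio of sample sizes, is of exact order
\[
(\epsilon/\kappa)^{(d-r)/2},
\]
where $\kappa$ is the sparsity level. It tends to zero already for two covariates with additive effects. With a slowly growing number of additive covariates, LDA needs $\epsilon^{-5/2+o(1)}$ observations, and the logistic model needs more than any power of $1/\epsilon$. All of this happens at a bounded Mahalanobis distance.

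A small example shows the mechanism. The breast cancer data studied by \citet{JCL} include both tumor size $u_1$ and age $u_2$. Imagine three genes whose mean difference is $\delta=(1,0,0)^T$ and whose covariance matrix involves two functions $g_1=g_1(u_1)$ and $g_2=g_2(u_2)$:
\[
\Sigma=\begin{pmatrix}1+g_1^2&-g_1&0\\-g_1&1+g_2^2&-g_2\\0&-g_2&1\end{pmatrix},
\qquad
\Sigma^{-1}\delta=\begin{pmatrix}1\\g_1\\g_1g_2\end{pmatrix}.
\]
Every moment depends on one covariate at most, yet the Bayes rule contains an interaction. With many features this chain can branch into a tree, which sends every combination of covariate values to its own set of genes. The labels inform us about a leaf of the tree only through the patients who have that combination. The covariance between a leaf and its parent is visible in every patient who has the right value of a single covariate.

\subsection{The setup}

Let $Z\in\RR^p$ be the feature vector, $Y\in\{-1,1\}$ the label and $U\in\Omega=[0,1]^d$ the dynamic factor. In a \emph{dynamic Gaussian model}, $U$ has a density $f$, the label is uniform and independent of $U$, and
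\[
Z\mid (Y,U=u)\ \sim\ N\big(\mu(u)+Y\delta(u)/2,\ \Sigma(u)\big).
\]
We call $\mu$ the center, and write $\beta=\Sigma^{-1}\delta$ and $\Delta^2=\delta^T\beta$. Then
\begin{equation}\label{logodds}
\log\frac{P(Y=1\mid Z=z,U=u)}{P(Y=-1\mid Z=z,U=u)}=\beta(u)^T\{z-\mu(u)\}.
\end{equation}
We observe $n$ independent copies $(Z_i,Y_i,U_i)$. For a rule $D(z,u)\in\{-1,1\}$, let $\cE(D,u)$ be its misclassification rate given $U=u$ minus that of the Bayes rule, and let $\cE(D)=\int\cE(D,u)f(u)du$. The minimax excess risk over a family $\mathcal P$ of laws is
\[
\MM(\mathcal P)=\inf_{\hat D}\sup_{P\in\mathcal P}E_P\,\cE(\hat D).
\]

We compare two families, defined precisely in Section 3. The family $\cG_r$ consists of dynamic Gaussian models whose moments have interactions of order at most $r$. The logistic model $\cL_r$ has the same log-odds functions \eqref{logodds}, but does not tie the law of the centered features to them. Decoupling the two is a standard way to formalize discriminative learning \citep{Minka,LBM}. A procedure for $\cL_r$ may use everything that $\cG_r$ implies about the Bayes rule.

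\subsection{Existing works}

For static sparse LDA, \citet{CL} proposed a rule based on the Dantzig selector \citep{CT}, and \citet{CZ} obtained minimax excess risks. \citet{JCL} combined the former with $d$-variate kernel smoothing. Their lower bound concerns estimation of the Bayes risk, which is a different problem from attaining it. \citet{BL} gave a spline method that assumes smoothness of $\beta$ itself. Their theory is for a scalar factor, and they suggest a single-index model for several factors. \citet{OWHZ} treated spiked covariances with a scalar factor, and \citet{JLWYY} used kernel smoothing over many binary factors. Low order interaction models for the class means go back to the location model \citep{Krz}, and their benefit in regression is classical \citep{Stone}. None of these works compares the two methods of training.

That comparison has been made for static data. \citet{Efron} and \citet{LJ} study parametric asymptotics, where correctly specified methods differ in constants. \citet{NJ} and \citet{Zheng} compare how fast naive Bayes and logistic regression approach their own limiting errors as the number of features grows. We know of no earlier result in which a Gaussian discriminant model and its logistic counterpart are shown to have different minimax exponents in $n$. The tools that we borrow are credited where they are used.

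Section 2 defines a discriminant rule and a logistic rule. Section 3 gives their upper bounds, the matching lower bounds, and the rates for diverging $d$. Section 4 concludes. The proofs are in the Appendix.

\section{Two dynamic classification rules}

We write $|v|_q$ for the $\ell_q$ norm of a vector, $|A|_{\max}$ for the largest absolute entry of a matrix, and $\|b\|^2=\int_\Omega|b(u)|_2^2du$. For a sparsity level $\kappa\ge4$ and $1\le r\le d$, put
\begin{equation}\label{psi}
\psi_r=\Big(\frac{\kappa^{1+r/2}\log p}{n}\Big)^{\frac2{4+r}},\qquad \varepsilon_n=\frac{\psi_r}{\sqrt\kappa}.
\end{equation}
Let $m\ge2$ be the smallest power of two that is at least $(n\kappa/\log p)^{1/(4+r)}$, and cut $\Omega$ into cubes of side $1/m$. Let $V$ be the span of the continuous functions that depend on at most $r$ coordinates and are multilinear on each cube. Let $\bar u$ be a nearest point to $u$ in the finer grid $\Gamma=\{0,m^{-2},2m^{-2},\dots,1\}^d$.

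Split the sample into halves $I_1,I_2$ of size $\nu=\lfloor n/2\rfloor$. On each half, define weights by the linear program
\begin{equation}\label{weights}
w(u)=\arg\min_w\Big\{|w|_1+\nu m^{-r}|w|_\infty:\ \sum_iw_iv(U_i)=v(\bar u)\ \text{ for all }v\in V\Big\}.
\end{equation}
Weights defined by exact reproduction are familiar from scattered data approximation \citep{Wendland}. Here they spare us from estimating $f$. Set
\[
\hat\mu(u)=\sum_{i\in I_1}w_i(u)Z_i,\qquad
\hat\delta(u)=2\sum_{i\in I_1}w_i(u)Y_iZ_i,\qquad
\hat\Sigma(u)=\sum_{i\in I_2}w_i(u)\hat\xi_i\hat\xi_i^T,
\]
where $\hat\xi_i=Z_i-\hat\mu(U_i)-Y_i\hat\delta(U_i)/2$. As in \citet{CL} and \citet{JCL}, let
\begin{equation}\label{dantzig}
\hat\beta(u)=\arg\min_b\big\{|b|_1:\ |\hat\Sigma(u)b-\hat\delta(u)|_\infty\le\lambda_n\big\}.
\end{equation}
An infeasible program returns zero, and ties are broken by a fixed measurable rule. The \emph{DLPD rule of order $r$} is
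\[
\hat D_r(z,u)=\sign[\hat\beta(u)^T\{z-\hat\mu(u)\}].
\]
For fixed $r$ it uses only linear programs of polynomial size.

For the logistic rule, take $r=d$ in the definitions of $m$ and $\hat\mu$, and let $\ell(x)=\log(1+e^{-x})$. On each cube $Q$, let $\tilde\beta$ minimize
\begin{equation}\label{logit}
\sum_{i\in I_2:\,U_i\in Q}\ell\big(Y_i\,b(U_i)^T\{Z_i-\hat\mu(U_i)\}\big)
\end{equation}
over multilinear $b:Q\to\RR^p$ with $|b|_1\le B\sqrt\kappa$ at the vertices of $Q$. Here $B$ is the constant in (A3) below. This is a convex program, and the centering uses no labels. The \emph{local logistic rule} is $\tilde D(z,u)=\sign[\tilde\beta(u)^T\{z-\hat\mu(u)\}]$.

\section{Theory}

We first bound the excess risks of the two rules. We then show that neither bound can be improved in its own model, and finally let $d$ diverge.

\subsection{Upper bound analysis}

Fix constants $F\ge1$, $L>0$, $\lambda>1$ and $B>1$. Let $\cH_r$ be the set of $g\in C^2(\Omega)$ whose partial derivatives of orders one and two are bounded by $L$, and which are sums of continuous functions of at most $r$ coordinates each. We use the following assumptions, for all $u\in\Omega$.
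\begin{itemize}
\item[(A1)] $F^{-1}\le f(u)\le F$.
\item[(A2)] Every entry of $\mu$, $\delta$ and $\Sigma$ belongs to $\cH_r$, and $|\mu(u)|_\infty\le L$.
\item[(A3)] The eigenvalues of $\Sigma(u)$ lie in $[\lambda^{-1},\lambda]$, and $B^{-1}\le\Delta(u)\le B$.
\item[(A4)] $|\beta(u)|_1^2\le\kappa\,\Delta^2(u)$.
\end{itemize}
Let $\cG_r$ be the family of dynamic Gaussian models that satisfy (A1)--(A4). A law belongs to the logistic model $\cL_r$ if
\begin{itemize}
\item[(i)] its conditional law of $Y$ given $(Z,U)$ is that of some member of $\cG_r$, and
\item[(ii)] its law of $(Z,U)$ is that of some dynamic Gaussian model that has the same center and satisfies (A1) and (A3).
\end{itemize}
Thus $\cG_r\subset\cL_r\subset\cL_d$, and $\cG_r$ and $\cL_r$ have the same log-odds functions.

For $r=d$ these are essentially the conditions of \citet{JCL}: entrywise smoothness, a bounded spectrum and approximate sparsity. We do not need $f$ to be smooth. We add the upper bound on $\Delta$, which keeps Efron's static efficiency away from zero. Any gap that we find is therefore not caused by well separated classes. The case $r=1$ is the additive model.

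Below, $c$ and $C$ are positive constants that depend only on $F,L,\lambda,B,r$ and a probability exponent $M$. The symbols $C_d$ and $C_d'$ stand for constants of the form $Cd^{C}$. In statements where $d$ is fixed, $c$ and $C$ may also depend on $d$.

\begin{thm}\label{tlda}
Let $p\ge n$ and $M\ge1$. There are $C_d$ and $C_d'$ such that, with $\lambda_n=C_d\varepsilon_n$, for every $P\in\cG_r$, with probability at least $1-Cp^{-M}$,
\[
\sup_{u\in\Omega}\cE(\hat D_r,u)\le C_d'\,\psi_r .
\]
\end{thm}

The exponent involves $r$ and not $d$, although $\beta(u)$ generally has interactions of all orders. The next theorem answers the first question of \citet{JCL}.

\begin{thm}\label{tlogit}
Let $d$ be fixed, $p\ge n$ and $M\ge1$. For every $P\in\cL_d$, with probability at least $1-Cp^{-M}$,
\[
\sup_{u\in\Omega}\cE(\tilde D,u)\le C\psi_d .
\]
\end{thm}

No smoothness of $\beta$ is assumed, and (A2) does not bound the $\ell_2$ norms of its derivatives uniformly in $p$. The main step is Lemma \ref{lreg}, which shows that $\beta$ is nevertheless within $C\sqrt\kappa/m$ of its multilinear interpolant.

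\subsection{Minimax lower bound}

Let $e_*$ be the unit vector whose first $\lfloor\kappa/4\rfloor$ entries are equal and positive and whose other entries vanish. Let $\cL_1^0$ consist of the members of $\cL_1$ whose law of $(Z,U)$ is that of the static model $f=1$, $\mu=0$, $\delta=e_*$, $\Sigma=I$. Our main result is the following.

\begin{thm}\label{tmain}
Let $d$ be fixed, $p\ge\max(n^2,\kappa^{d+2})$ and $n\ge C$. For every $1\le r\le d$,
\[
\MM(\cG_r)\asymp\min(\psi_r,1),\qquad \MM(\cL_r)\asymp\min(\psi_d,1).
\]
The second relation also holds with $\cL_r$ replaced by $\cL_1\cap\cG_d$ or by $\cL_1^0$.
\end{thm}

The last sentence shows that the slow rate does not come from irregular features. In $\cL_1\cap\cG_d$ the data follow a smooth dynamic Gaussian model exactly, and the log-odds are known to be those of an additive model. In $\cL_1^0$ the law of the features is static and known.

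The sample sizes needed for a small excess risk $\epsilon$ in $\cG_r$ and in $\cL_r$ are thus of orders
\[
\frac{\kappa\log p}{\epsilon^2}\Big(\frac\kappa\epsilon\Big)^{r/2}
\qquad\text{and}\qquad
\frac{\kappa\log p}{\epsilon^2}\Big(\frac\kappa\epsilon\Big)^{d/2},
\]
which gives the efficiency announced in Section 1. With additive moments, the Bayes risk can be approached uniformly over $\cG_1$ if and only if $\kappa^{3/2}\log p=o(n)$, and over $\cL_1$ if and only if $\kappa^{1+d/2}\log p=o(n)$. Between these boundaries LDA is consistent and no rule is consistent over the logistic model. When $\psi_d\ge1$, our least favorable $\beta(u)$ has $O(\kappa)$ nonzero entries, so this separation also occurs under exact sparsity.

For $r=d$ the two rates agree, so local logistic regression is rate optimal in the unstructured model. For bounded $\kappa$, $\psi_d$ is the rate in Theorem 1 of the arXiv version of \citet{JCL}. For diverging $\kappa$ it exceeds that rate by the factor $\kappa^{d/(8+2d)}$, so the dependence on $\kappa$ stated there cannot hold uniformly over $\cG_d$. The reason is that the smoothing bias of $\hat\Sigma\beta$ scales with $|\beta|_1$ and not with $|\beta|_2$.

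Efron evaluated both methods on data from the Gaussian model itself. The next theorem does the same for Bayesian logistic regression. Suppose that $\mu=0$ is known. For a prior $\Pi$ on square integrable functions $b:\Omega\to\RR^p$, let $\Pi_n$ be the posterior, with density proportional to $\exp\{-\sum_{i\le n}\ell(Y_ib(U_i)^TZ_i)\}$ with respect to $\Pi$.

\begin{thm}\label{tbayes}
Under the conditions of Theorem \ref{tmain}, for every prior $\Pi$ there is $P\in\cG_1$ with $\mu=0$ such that
\[
E_P\,\Pi_n\big\{\|b-\beta\|^2\le c\min(\psi_d,1)\big\}\le C/\log p .
\]
Under this $P$ the class means and the Bayes risk do not depend on $u$, and each entry of $\Sigma(u)$ depends on at most one coordinate of $u$.
\end{thm}

The prior may depend on $n$, $p$ and $\kappa$, and may be supported on exactly the directions that occur in $\cG_1$. On the same data, the proof of Theorem \ref{tlda} gives $\sup_u|\hat\beta(u)-\beta(u)|_2^2\le C\psi_1$ with high probability whenever $\psi_1\le c$.

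\subsection{A diverging number of dynamic factors}

The exponent of $\psi_d$ tends to zero as $d$ grows. In the limit the rate is governed by the condition number, through
\[
\rho=\frac{\lambda-1}{\lambda+1},\qquad\omega=\log\frac1\rho .
\]

\begin{thm}\label{tgrow}
Let $\kappa$ be fixed and $n\to\infty$, with $p\ge n^2$, $\log p=n^{o(1)}$, $d\ge\sqrt{2\log n/\omega}$ and $\log d=o(\sqrt{\log n})$. Then
\[
\MM(\cG_1)=n^{-2/5+o(1)},\qquad
\MM(\cL_1)=\exp\big\{-(1+o(1))\sqrt{8\omega\log n}\big\}.
\]
The second relation also holds for $\cL_1\cap\cG_d$ and for $\cL_1^0$.
\end{thm}

The number $\rho$ is the convergence factor of the Chebyshev iteration for solving $\Sigma\beta=\delta$. Each step multiplies the error by $\rho$ and raises the order of interaction by one. After $k$ steps the error has size $\rho^k$, and (A2) and (A4) allow it to vary on the scale $\rho^k$ in the next factor. The first $K$ steps can thus distinguish about $\prod_{k\le K}\rho^{-k}\approx e^{\omega K^2/2}$ regions of $\Omega$. Equating this with $n$ leaves a squared error $\rho^{2K}\approx e^{-\sqrt{8\omega\log n}}$. The Appendix proves both directions of this count.

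\section{Conclusion and discussion}

For high dimensional dynamic data, the choice between LDA and logistic regression can decide the rate of convergence, and even consistency. LDA pays for the complexity of the moments. The logistic model pays for the complexity of $\Sigma^{-1}\delta$, and matrix inversion turns additive moments into directions that are as hard to learn as unstructured ones. When structure is believed to hold for the moments, it should be imposed before the inversion.

These are worst-case results. They use entrywise smoothness and a dimension $p$ that is large relative to $n$, and they say nothing about constants in a given data set. They also do not restrict a hybrid method that estimates $\Sigma(u)$ first and then minimizes a logistic loss, since such a method uses the Gaussian model. Our rules take $r$ and $\kappa$ as known. Adaptation to them, diverging $\Delta$ and unequal class covariances are not treated here.

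\appendix
\section*{Appendix A}

We start with five lemmas and then prove the theorems. By (A3) and (A4),
\[
c\le|\beta(u)|_2\le C,\qquad|\delta(u)|_2\le C,\qquad|\beta(u)|_1\le B\sqrt\kappa .
\]
Under $P\in\cL_d$ and given $U=u$, the vector $W=Z-\mu(u)$ is distributed as $\sigma\delta'/2+\xi$. Here $\sigma$ is a random sign, $|\delta'|_2\le C$, and $\xi$ is an independent centered Gaussian vector whose covariance has spectrum in $[\lambda^{-1},\lambda]$. When $\psi_r\le1$, the definition of $m$ gives
\begin{equation}\label{scales}
\kappa m^{-2}\le\psi_r,\qquad \frac{m^r\log p}{n}\le C\varepsilon_n^2,\qquad \frac{m^{r+2}\log p}{n}\le C\psi_r .
\end{equation}

\begin{lem}\label{lrisk}
Let $P\in\cL_d$ and condition on $U=u$. For $a\in\RR$ and $b\in\RR^p$ put $e^2=a^2+|b-\beta(u)|_2^2$ and
\[
\cK(a,b)=E\,\ell\{Y(a+b^TW)\}-E\,\ell\{Y\beta(u)^TW\}.
\]
The rule $\sign(a+b^TW)$ has excess risk at most $C\min(e^2,1)$, and $c\min(e^2,1)\le\cK(a,b)\le Ce^2$. The constants depend only on $\lambda$ and $B$.
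\end{lem}

\begin{proof}
Let $S=\beta^TW$ and $T=a+(b-\beta)^TW$, so that $ET^2\asymp e^2$ and $ET^4\le Ce^4$. The excess risk is at most $E|\tanh(S/2)|1\{|S|\le|T|\}$. Given $\sigma$, the pair $(S,T)$ is Gaussian, $S$ has a bounded density, and $T=\vartheta S+T'$ with $T'$ independent of $S$, $|\vartheta|\le Ce$ and $ET'^2\le Ce^2$. If $|\vartheta|\le1/2$, the excess risk is at most $E|S|1\{|S|\le2|T'|\}\le Ce^2$. Otherwise $e\ge c$ and the trivial bound $1$ suffices.

Since $S$ is the true log-odds, Taylor's formula gives $\cK=E\int_0^1(1-t)T^2\ell''(S+tT)dt\le Ce^2$. If $e\le1$, the Cauchy--Schwarz inequality gives $ET^21\{|S|+|T|\le C\}\ge ce^2$ for a large $C$, whence $\cK\ge ce^2$. For $e>1$, convexity along the segment from $(0,\beta)$ to $(a,b)$ gives $\cK\ge c$.
\end{proof}

\begin{lem}\label{lweights}
Let $P\in\cL_r$, $p\ge n$ and $\psi_r\le1/C_d'$ for a large enough $C_d'$. With probability at least $1-Cp^{-M}$, the weights on both halves satisfy, for all $u\in\Omega$ and $g\in\cH_r$,
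\begin{equation}\label{wprop}
|w(u)|_1\le C_d,\quad |w(u)|_\infty+|w(u)|_2^2\le\frac{C_d\varepsilon_n^2}{\log p},\quad
\Big|\sum_iw_i(u)g(U_i)-g(u)\Big|\le \frac{C_d}{m^2},
\end{equation}
and $\sup_u|\hat\mu(u)-\mu(u)|_\infty\le C_d\varepsilon_n$. If $P\in\cG_r$, the last bound also holds for $\hat\delta-\delta$.
\end{lem}

\begin{proof}
Let $G_0$ be the kernel of the orthogonal projection of $L_2[0,1]$ onto the continuous linear splines of mesh $1/m$. This projection has norm at most $3$ on $L_\infty$ \citep{Cies}, that is, $\sup_x\int|G_0(x,y)|dy\le3$. Also $|G_0|\le Cm$, because such splines satisfy $\|v\|_\infty^2\le Cm\|v\|_2^2$. The Lebesgue projection onto $V$ has kernel
\[
G(u,u')=\sum_{T\subset\{1,\dots,d\},\,|T|\le r}\ \prod_{j\in T}\{G_0(u_j,u_j')-1\}.
\]
Hence $\int|G(u,u')|du'\le\Lambda$ and $|G|\le\Lambda m^r$ with $\Lambda=Cd^r$. It follows that $\dim V\le\Lambda m^r$ and $\|v\|_\infty^2\le\Lambda m^r\|v\|_2^2$ on $V$.

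Define $\hat Gv=\sum_iG(\cdot,U_i)v(U_i)/\{\nu f(U_i)\}$ for $v\in V$. This operator has mean $I$, and is a sum of independent positive semidefinite operators of norm at most $F\Lambda m^r/\nu$. By the matrix Chernoff bound \citep{Tropp},
\[
P\big(\|\hat G-I\|_{2\to2}>m^{-1/2}\big)\le2\Lambda m^r\exp\{-\nu/(3F\Lambda m^{r+1})\}.
\]
The function $\sum_i|G(\cdot,U_i)|/\{\nu f(U_i)\}$ is convex in each coordinate on each cube, so its maximum is attained at a vertex. By the scalar Chernoff bound this maximum is at most $2\Lambda$, except with probability $(m+1)^d\exp\{-\nu/(3Fm^r)\}$. By \eqref{scales}, both probabilities are at most $p^{-M}$.

Off these two events,
\[
\|(I-\hat G)^k\|_{\infty\to\infty}\le\min\{(1+2\Lambda)^k,\ \Lambda^{1/2}m^{(r-k)/2}\}.
\]
Using the first bound for $k<r$ and the second for $k\ge r$ in the Neumann series gives $\|\hat G^{-1}\|_{\infty\to\infty}\le C_d$. The weights $w_i=\{\hat G^{-1}G(\cdot,U_i)\}(\bar u)/\{\nu f(U_i)\}$ are feasible in \eqref{weights}, and $|w_i|\le C_dm^r/\nu$. Moreover $|w|_1$ is the value at $\bar u$ of $\hat G^{-1}$ applied to $\sum_i\sign(w_i)G(\cdot,U_i)/\{\nu f(U_i)\}$, so $|w|_1\le C_d$. The optimal value in \eqref{weights} is therefore at most $C_d$. With \eqref{scales} and $|w|_2^2\le|w|_1|w|_\infty$, this gives the first two bounds in \eqref{wprop}.

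The third bound holds because the multilinear interpolant of $g$ lies in $V$ and is within $Ldm^{-2}$ of $g$, and $|g(u)-g(\bar u)|\le Ldm^{-2}$. Finally, given $U_i$, the entries of $Z_i$ are sub-Gaussian with mean $\mu(U_i)$. Under $\cG_r$, those of $2Y_iZ_i$ are sub-Gaussian with mean $\delta(U_i)$. The remaining claims follow from \eqref{wprop}, $m^{-2}\le\varepsilon_n$ and a union bound over the $p$ entries and the $|\Gamma|\le p^{Cd}$ grid points.
\end{proof}

\begin{lem}\label{lreg}
Let $\beta$ be the direction of a member of $\cG_d$. On every dyadic cube of side $2^{-k}$, $\beta$ is within $Cd\sqrt\kappa\,2^{-k}$ of its multilinear interpolant in $\ell_2$, and its $\ell_2$ oscillation is at most $Cd(k+1)\sqrt\kappa\,2^{-k}$. Here $C$ depends only on $L,\lambda,B$.
\end{lem}

\begin{proof}
Multilinear interpolation is a product of $d$ univariate interpolations, each of which takes convex combinations. By telescoping, it suffices to prove both claims with $d=1$, along a coordinate line $t\in[0,1]$.

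For vectors $x,y$, the function $g(t)=x^T\Sigma(t)y$ satisfies $|g|\le\lambda|x|_2|y|_2$ and $|g''|\le L|x|_1|y|_1$. Landau's inequality $\|g'\|_\infty\le2\|g\|_\infty/s+s\|g''\|_\infty$ holds for $0<s\le1$. Taking $s^2=|x|_2|y|_2/(|x|_1|y|_1)$ gives
\begin{equation}\label{landau}
|x^T\Sigma'(t)y|\le C\big(|x|_1|x|_2|y|_1|y|_2\big)^{1/2}.
\end{equation}
Let $\beta_k$ be the linear interpolant of $\beta$ with mesh $h=2^{-k}$, and let $\beta_{-1}=0$. Put
\[
E_k=\sup_t|\beta(t)-\beta_k(t)|_2,\qquad z_k=\max_{-1\le j\le k}2^jE_j/\sqrt\kappa .
\]
Take $t=(1-a)t_0+at_1$ in a dyadic interval $[t_0,t_1]$ of length $h$. Let $x=\beta_k(t)-\beta(t)$ and $y=\beta(t_1)-\beta(t_0)$, and let $\Sigma_k,\delta_k$ be the interpolants of $\Sigma,\delta$. Since $\Sigma\beta=\delta$ at $t_0$, $t_1$ and $t$,
\[
\Sigma(t)x=\{\Sigma(t)-\Sigma_k(t)\}\beta_k(t)+\{\delta_k(t)-\delta(t)\}-a(1-a)\{\Sigma(t_1)-\Sigma(t_0)\}y .
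\]
Multiplying by $x^T$ and using $|x|_1\le2B\sqrt\kappa$, we get
\begin{equation}\label{regstep}
\lambda^{-1}|x|_2^2\le C\kappa h^2+|x^T\{\Sigma(t_1)-\Sigma(t_0)\}y| .
\end{equation}
Write $y=\sum_{j=0}^ky_j$, where $y_j$ is the increment of $\beta_j-\beta_{j-1}$ over $[t_0,t_1]$. The function $\beta_j-\beta_{j-1}$ is the interpolant of $\beta-\beta_{j-1}$ with mesh $2^{-j}$. It is thus bounded by $E_{j-1}$ in $\ell_2$ and by $2B\sqrt\kappa$ in $\ell_1$, so that
\[
|y_j|_2\le4z_k\sqrt\kappa\,h,\qquad|y_j|_1\le4B\sqrt\kappa\,2^{j-k}.
\]
Also $|x|_2\le z_k\sqrt\kappa\,h$. By \eqref{landau}, the last term of \eqref{regstep} is at most $Cz_k\kappa h^2\sum_{j\le k}2^{(j-k)/2}$. Hence $4^kE_k^2/\kappa\le C(1+z_k)$. Since $z_k$ is nondecreasing and $z_{-1}\le C$, we obtain $z_k^2\le C(1+z_k)$, and so $z_k\le C$. This is the first claim. The oscillation on $[t_0,t_1]$ is at most $2E_k+\sum_j|y_j|_2$, which gives the second.
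\end{proof}

The next lemma is the usual estimate for $\ell_1$-constrained Lipschitz losses; compare \citet{vdG}.

\begin{lem}\label{lerm}
Let $(X_i,Y_i,U_i)$, $i\le n'$, be i.i.d., and suppose that given $U_i$ the entries of $X_i$ have sub-Gaussian norm at most $C$. Let $\phi_1,\dots,\phi_H$ be functions on $\Omega$ with $\sum_h\phi_h^2\le\Phi$. Let $\Xi$ be the supremum, over $b=\sum_h\phi_hb_h$ with all $|b_h|_1\le R$, of the absolute difference between the sample mean and the expectation of $\ell\{Yb(U)^TX\}$. Then for $q\ge\max(\log p,1)$,
\[
(E\,\Xi^q)^{1/q}\le CR\,(qH\Phi/n')^{1/2}.
\]
\end{lem}

\begin{proof}
The loss $\ell$ is $1$-Lipschitz. By symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT}, the $L_q$ norm of $\Xi$ is at most $CR/n'$ times that of $\sum_h|\sum_i\sigma_i\phi_h(U_i)X_i|_\infty$, where the $\sigma_i$ are independent random signs. Given the $U_i$, the $h$th term has $L_q$ norm at most $Cp^{1/q}\{q\sum_i\phi_h^2(U_i)\}^{1/2}$. Sum over $h$ by the Cauchy--Schwarz inequality.
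\end{proof}

The last lemma contains all the lower bounds. Along each branch of the tree below, the covariance matrix resembles the tridiagonal matrix used in lower bounds for first order optimization \citep{Nesterov}. The argument for part (ii) is of the type used by \citet{Castillo}.

\begin{lem}\label{ltree}
Fix a smooth $\varphi:\RR\to[0,1]$ supported in $(0,1)$, with $\gamma=\int\varphi^2>0$. There are constants $c_0,c,C,p_0$, depending only on $\varphi,L,\lambda,B$, with the following property. Let $p\ge p_0$ and $1\le K\le d$. Let $\sqrt\kappa\le m_1\le\dots\le m_K=m_{K+1}$ with all $m_k$ integers, and put
\[
\bar m=\sum_{k=0}^K\rho^km_{k+1},\qquad H_0=m_K^2\prod_{k=1}^Km_k,\qquad \tau=c_0^2\,\frac{\kappa}{\bar m^2}\,(\gamma\rho^2)^K .
\]
Suppose that
\begin{equation}\label{treecond}
n\kappa/\bar m^{2}\le H_0\log p,\qquad KH_0\le p^{2/3}.
\end{equation}
\begin{itemize}
\item[(i)] $\MM(\cL_1\cap\cG_K)\ge c\tau$ and $\MM(\cL_1^0)\ge c\tau$.
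\item[(ii)] For every prior there is $P\in\cG_1$, of the form described in Theorem \ref{tbayes}, with $E_P\Pi_n\{\|b-\beta\|^2<\tau/4\}\le C/\log p$.
\end{itemize}
\end{lem}

\begin{proof}
All laws below have $f=1$ and $\mu=0$. We choose first a large integer $C_1$ and then a small $c_0$.

\medskip\noindent{\sc Step 1.} The tree.

The nodes at level $k=0,\dots,K$ are the sequences $t=(t_1,\dots,t_k)$ with $1\le t_j\le m_j$. Write $|t|=k$, let $\emptyset$ be the root, and let $t^-$ be the parent of $t$. Put $N_k=C_1m_{k+1}^2$. Each node at level $k$ receives a unit vector $e_t$ with $N_k$ entries equal to $N_k^{-1/2}$. The supports of the $e_t$ and of $e_*$ are pairwise disjoint.

The vectors at levels $k<K$ are fixed. Each leaf owns $N_K$ groups of $q=\lfloor p^{1/4}\rfloor$ coordinates, and its vector uses one coordinate from each group. The leaves are thus described by a word ${\bf a}\in\{1,\dots,q\}^H$, where $H=C_1H_0$. This requires at most $C_1(K+1+q)H_0\le p$ coordinates, by \eqref{treecond}.

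Let $\varphi_{k,j}(u)=\varphi(m_ku_k-j+1)$ and $\varphi_t=\prod_{k\le|t|}\varphi_{k,t_k}$, and define
\[
A(u)=\rho\sum_{k=1}^K\sum_{|t|=k}\varphi_{k,t_k}(u)\,e_te_{t^-}^T,
\qquad\text{so that}\qquad
A^TA=\rho^2\sum_{k=1}^K\sum_{|t|=k}\varphi_{k,t_k}^2\,e_{t^-}e_{t^-}^T .
\]
For each $k$ the functions $\varphi_{k,j}$ have disjoint supports. Hence $A(u)$ has operator norm at most $\rho$. With $\alpha=c_0\sqrt\kappa/\bar m\le c_0$, put
\[
\eta(u)=\alpha\{I-A(u)\}^{-1}e_\emptyset=\alpha\sum_t\rho^{|t|}\varphi_t(u)e_t,\qquad\beta(u)=e_*+\eta(u).
\]
At most one node per level contributes at a given $u$. Therefore $|\eta|_2^2\le c_0^2/(1-\rho^2)$ and $|\beta|_1\le\sqrt\kappa/2+\alpha\sqrt{C_1}\,\bar m\le\sqrt\kappa$.

\medskip\noindent{\sc Step 2.} Three laws with log-odds $\beta(u)^Tz$.

The first, $P^{\rm add}_{\bf a}$, is the dynamic Gaussian model with
\[
\Sigma=e_*e_*^T+\frac{(I-A)^T(I-A)-e_*e_*^T}{1-\rho^2},\qquad\delta=e_*+\frac{\alpha\,e_\emptyset}{1-\rho^2}.
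\]
Since $Ae_*=A^Te_*=A^Te_\emptyset=0$, we have $\Sigma\beta=\delta$ and $\Delta^2=1+\alpha^2/(1-\rho^2)\in[1,B^2]$. The spectrum of $\Sigma$ lies between $(1-\rho)/(1+\rho)=\lambda^{-1}$ and $\lambda$. A nonconstant entry of $\Sigma$ either links a node at level $k$ to its parent, or lies within the support of a node at level $k-1$. In both cases it depends only on $u_k$, and its first two derivatives are at most $Cm_k^2/N_{k-1}=C/C_1\le L$. So $P^{\rm add}_{\bf a}\in\cG_1$, and it has the form described in Theorem \ref{tbayes}.

The second, $P^{\rm twin}_{\bf a}$, is the dynamic Gaussian model with
\[
\Sigma=(I-e_*\eta^T)(I-\eta e_*^T)=I-e_*\eta^T-\eta e_*^T+|\eta|_2^2\,e_*e_*^T,\qquad\delta=e_* .
\]
Again $\Sigma\beta=\delta$. Here $\Delta=1$, and the spectrum condition holds for small $c_0$. The partial derivatives of orders one and two of $\varphi_t$ and $\varphi_t^2$ are at most $Cm_{|t|}^2$, and $|e_*|_\infty\le C/\sqrt\kappa$. Those of the entries of $e_*\eta^T$ and of $|\eta|_2^2e_*e_*^T$ are therefore at most
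\[
C\kappa^{-1/2}\alpha\max_{k\ge1}\rho^km_k^2/m_{k+1}\le Cc_0
\qquad\text{and}\qquad
C\kappa^{-1}\alpha^2\sum_{k=1}^K\rho^{2k}m_k^2\le Cc_0^2 ,
\]
respectively. Only $u_1,\dots,u_K$ appear, so $P^{\rm twin}_{\bf a}\in\cG_K$. It has the log-odds of $P^{\rm add}_{\bf a}$, so it also belongs to $\cL_1$.

The third, $P^{\rm fix}_{\bf a}$, is the member of $\cL_1^0$ with these log-odds.

\medskip\noindent{\sc Step 3.} Packing.

A Hamming ball of radius $H/2$ contains at most $2^Hq^{H/2}$ words. A maximal set $\cW$ of words at mutual distances at least $H/2$ therefore has $\log|\cW|\ge H\log(\sqrt q/2)\ge(H\log p)/10$. For a leaf, $\int\varphi_t^2=\gamma^K/\prod_{k\le K}m_k$. So $\|\beta_{\bf a}-\beta_{\bf a'}\|^2$ is $2\tau/H$ times the Hamming distance. With \eqref{treecond}, we get for distinct words of $\cW$
\begin{equation}\label{pack}
\tau\le\|\beta_{\bf a}-\beta_{\bf a'}\|^2\le2\tau,\qquad n\tau\le10c_0^2\log|\cW| .
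\end{equation}

\medskip\noindent{\sc Step 4.} Proof of (i).

Work in the family $P^{\rm twin}$ or in the family $P^{\rm fix}$. Let $Z_*=e_*^TZ$ and $Z_\perp=Z-Z_*e_*$. In both families $Z_\perp$ is standard Gaussian on $e_*^\perp$ and independent of $U$. Given $(U,Z_\perp)$, the law of $(Z_*,Y)$ depends on ${\bf a}$ only through $x=\eta_{\bf a}(U)^TZ_\perp$, and the log-odds are $Z_*+x$. Under $P^{\rm twin}$, the label is uniform and $Z_*\mid Y\sim N(Y/2-x,1)$. Under $P^{\rm fix}$, the law of $Z_*$ is an equal mixture of $N(\pm1/2,1)$. The conditional Kullback--Leibler divergence between two values $x,x'$ is at most $(x-x')^2/2$ in both cases. The divergence between two samples is thus at most $n\tau$.

If $|x|,|x'|\le1$, both conditional densities of $Z_*$ are at least $c$ on $[-1,1]$. The two Bayes rules disagree for $Z_*$ between $-x$ and $-x'$, so any rule $D$ disagrees with one of them there. Integrating $c\min(|z+x|,|z+x'|)$ over that interval gives
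\[
\cE_{\bf a}(D)+\cE_{\bf a'}(D)\ge c\,E(x-x')^21\{|x|,|x'|\le1\}\ge c\|\beta_{\bf a}-\beta_{\bf a'}\|^2\ge c\tau .
\]
The middle step uses the Cauchy--Schwarz inequality given $U$, together with the fact that $x$ and $x'$ are then centered jointly Gaussian variables with small variances. So $\cE_{\bf a}(D)<c\tau/2$ for at most one ${\bf a}\in\cW$. By Fano's inequality and \eqref{pack}, any estimator of ${\bf a}$ errs, for some word, with probability at least $1-(n\tau+\log2)/\log|\cW|\ge1/2$. This proves (i).

\medskip\noindent{\sc Step 5.} Proof of (ii).

The balls $\cB_{\bf a}=\{b:\|b-\beta_{\bf a}\|^2<\tau/4\}$, ${\bf a}\in\cW$, are disjoint. Choose the word whose ball has the least prior mass $\pi$, and let $P=P^{\rm add}_{\bf a}$. We may assume $\pi>0$. The union $\cB$ of the balls has mass at least $\pi|\cW|$.

Let $\mathcal R(b)$ be the conditional likelihood ratio of $b$ to $\beta_{\bf a}$. It has mean one, so $\int_{\cB_{\bf a}}\mathcal R\,d\Pi\le\pi|\cW|^{1/3}$ except with probability $|\cW|^{-1/3}$. By Jensen's inequality, $\int \mathcal R\,d\Pi\ge\pi|\cW|\exp(\sum_iX_i)$, where $X_i$ is the $\Pi(\cdot\mid\cB)$-average of the $i$th log-likelihood ratio. On $\cB$ we have $\|b-\beta_{\bf a}\|^2\le4\tau$. Hence $EX_i\ge-C\tau$ by Lemma \ref{lrisk}, and $EX_i^2\le C\tau$ because $\ell$ is Lipschitz. By \eqref{pack} and Chebyshev's inequality, $\sum_iX_i\ge-\frac13\log|\cW|$ except with probability $C/\log|\cW|$. Off the two exceptional events, $\Pi_n(\cB_{\bf a})\le|\cW|^{-1/3}$.
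\end{proof}

\medskip\noindent{\bf Proof of Theorem \ref{tlda}.}
The excess risk is at most one, so we may assume $\psi_r\le1/C_d'$ for any prescribed $C_d'$. Condition on the first half and on all $(U_i,Y_i)$, and suppose that the conclusions of Lemma \ref{lweights} hold. For $i\in I_2$ the $\hat\xi_i$ are then independent and $N(\zeta_i,\Sigma(U_i))$, with $|\zeta_i|_\infty\le C_d\varepsilon_n$. Let $\bar\Sigma(u)$ be the conditional mean of $\hat\Sigma(u)$. By \eqref{scales} and \eqref{wprop},
\begin{equation}\label{bias}
|\bar\Sigma(u)-\Sigma(u)|_{\max}\le C_d(m^{-2}+\varepsilon_n^2)\le C_d\psi_r/\kappa .
\end{equation}
The variable $x^T\hat\xi_i$ has sub-Gaussian norm at most $C[x]$, where $[x]=|x|_2+C_d\varepsilon_n|x|_1$. For fixed $x,y,u$ and $t>0$, Bernstein's inequality and \eqref{wprop} give, with probability at least $1-2p^{-t}$,
\begin{equation}\label{bern}
|x^T\{\hat\Sigma(u)-\bar\Sigma(u)\}y|\le C_d[x][y]\big(\varepsilon_n\sqrt t+\varepsilon_n^2t\big).
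\end{equation}
We use this twice, with union bounds over $u\in\Gamma$.

First let $x$ range over the coordinate vectors, $y=\beta(u)$ and $t=Cd$. Then $[x],[y]\le C$. Together with \eqref{bias} and Lemma \ref{lweights}, this gives $|\hat\Sigma\beta-\hat\delta|_\infty\le C_d\varepsilon_n$ on $\Gamma$, and we take this bound as $\lambda_n$. So $\beta(u)$ is feasible in \eqref{dantzig}, and $v=\hat\beta(u)-\beta(u)$ satisfies $|v|_1\le2B\sqrt\kappa$ and $|\hat\Sigma v|_\infty\le2\lambda_n$.

Second, since $\hat\Sigma$ may be indefinite, we argue as in \citet{LW}. Let $s=\lfloor1/(C_d''\varepsilon_n^2)\rfloor\ge1$, with $C_d''$ a large constant of the form $Cd^C$. All $s$-sparse unit vectors have $[x]\le2$. Taking a $1/4$-net on each support gives at most $(9p)^s$ such vectors. By \eqref{bern} with $t=Cds$, we get $|x^T(\hat\Sigma-\bar\Sigma)y|\le1/(4\lambda)$ on $\Gamma$ for all $s$-sparse unit $x,y$. Sorting the entries of $v$ by size splits $v$ into $s$-sparse pieces whose $\ell_2$ norms add up to at most $|v|_2+|v|_1/\sqrt s$. Consequently
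\[
\frac{|v|_2^2}{\lambda}\le v^T\Sigma v\le2\lambda_n|v|_1+\frac1{2\lambda}\Big(|v|_2^2+\frac{|v|_1^2}s\Big)+\frac{C_d\psi_r}\kappa|v|_1^2 ,
\]
and so $|v|_2^2\le C_d\psi_r$ on $\Gamma$.

For general $u$ we have $\hat\beta(u)=\hat\beta(\bar u)$. The vector $v'=\beta(u)-\beta(\bar u)$ solves
\[
\Sigma(u)v'=\delta(u)-\delta(\bar u)-\{\Sigma(u)-\Sigma(\bar u)\}\beta(\bar u).
\]
Multiplying by $v'^T$ gives $|v'|_2^2\le Cd\kappa m^{-2}\le Cd\psi_r$. Finally $|\hat\beta^T(\hat\mu-\mu)|\le C_d\sqrt\kappa\,\varepsilon_n=C_d\psi_r$. Lemma \ref{lrisk} completes the proof.\qed

\medskip\noindent{\bf Proof of Theorem \ref{tlogit}.}
We may assume $\psi_d\le c$. Condition on a first half for which Lemma \ref{lweights} holds with $r=d$. Every admissible $b$ in \eqref{logit} then gives a predictor $a(u)+b(u)^TW$ with $|a(u)|\le C\psi_d$. By \eqref{scales} and Chernoff's bound, with probability at least $1-Cp^{-M}$, each of the $m^d\le Cp$ cubes contains at least $cnm^{-d}$ points of the second half. Given which points fall in a cube $Q$, they are i.i.d.\ from $P(\cdot\mid U\in Q)$.

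Apply Lemma \ref{lerm} with $X_i=Z_i-\hat\mu(U_i)$, the $2^d$ vertex basis functions of $Q$, and $q=(M+1)\log p$. By Markov's inequality, with probability at least $1-Cp^{-M}$, on all cubes,
\[
\Xi\le C(\kappa m^d\log p/n)^{1/2}\le C\psi_d .
\]
The interpolant $b^*$ of $\beta$ is admissible, and $|b^*-\beta|_2^2\le C\psi_d$ by Lemma \ref{lreg}. Comparing $\tilde\beta$ with $b^*$ and using Lemma \ref{lrisk} and (A1), we see that the Lebesgue average over $Q$ of $\min(|\tilde\beta-\beta|_2^2,1)$ is at most $C\psi_d$. The same then holds for $\min(|\tilde\beta-b^*|_2^2,1)$.

The norm of a multilinear function is largest at a vertex of $Q$, and is at least half of its maximum on the corner cube of relative side $1/(4d)$ at that vertex. Hence $\sup_Q|\tilde\beta-b^*|_2^2\le C\psi_d$, and Lemma \ref{lrisk} gives the result.\qed

\medskip\noindent{\bf Proof of Theorems \ref{tmain} and \ref{tbayes}.}
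The upper bounds follow from Theorems \ref{tlda} and \ref{tlogit} with $M=1$, because $p^{-1}\le\psi_r$ for every $r$. For the lower bounds, let $x=(n\kappa/\log p)^{1/(4+K)}$ and apply Lemma \ref{ltree} with
\[
m_1=\dots=m_K=\lceil\max(\sqrt\kappa,x)\rceil .
\]
Then $m_1\le\bar m\le m_1/(1-\rho)$ and $H_0=m_1^{K+2}$. The first condition in \eqref{treecond} follows from $m_1\ge x$. If $x\ge\sqrt\kappa$ then $x^{K+2}\le n$. So $H_0\le C\max(\kappa^{1+K/2},n)\le C\sqrt p$, which gives the second condition. Since $\kappa/x^2=\psi_K$, we have $\tau\asymp\min(\psi_K,1)$.

The choice $K=r$ gives the lower bound for $\cG_r$. The choice $K=d$ gives it for $\cL_1\cap\cG_d$ and $\cL_1^0$, both of which are contained in $\cL_r$. Part (ii) of the lemma with $K=d$ is Theorem \ref{tbayes}.\qed

\medskip\noindent{\bf Proof of Theorem \ref{tgrow}.}
Here $C_d=n^{o(1)}$ and $\psi_1=n^{-2/5+o(1)}$. The rate for $\cG_1$ follows from Theorem \ref{tlda} and from the preceding lower bound with $K=1$, which needs only $p\ge\max(n^2,\kappa^3)$ and has constants free of $d$.

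\medskip\noindent{\sc Step 1.} Lower bound for the logistic model.

Apply Lemma \ref{ltree} with $K=\lceil\sqrt{2\log n/\omega}\rceil\le d$ and $m_k=\lceil\sqrt\kappa\,\rho^{-k}\rceil$ for $k\le K$. Then $\sqrt\kappa\le\bar m\le CK\sqrt\kappa$ and $n\le e^{\omega K^2/2}\le H_0=n^{1+o(1)}$, so \eqref{treecond} holds for large $n$. We obtain the lower bound
\[
cK^{-2}(\gamma\rho^2)^K=\exp\big\{-(1+o(1))(2\omega-\log\gamma)\sqrt{2\log n/\omega}\big\}
\]
for $\cL_1\cap\cG_d$ and $\cL_1^0$. The constant $\gamma$ can be taken arbitrarily close to one.

\medskip\noindent{\sc Step 2.} Approximation of $\beta$.

Let $\beta$ be the direction of a member of $\cG_1$. For each $k\ge0$ there is a polynomial $\chi_k$ of degree $k$, a rescaled Chebyshev polynomial, with $\chi_k(0)=1$ and $|\chi_k|\le2\rho^k$ on $[\lambda^{-1},\lambda]$. On a dyadic cube $Q$ of side $2^{-l}$, let $\beta_Q$ be the value of $\beta$ at the midpoint, and set
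\[
\beta^{l,k}=\beta-\chi_k(\Sigma)(\beta-\beta_Q)=\beta_Q+\tilde\chi_k(\Sigma)(\delta-\Sigma\beta_Q),\qquad\tilde\chi_k(x)=\frac{1-\chi_k(x)}x .
\]
The first expression and Lemma \ref{lreg} give
\begin{equation}\label{warm}
\|\beta-\beta^{l,k}\|\le Cd(l+1)\sqrt\kappa\,2^{-l}\rho^k .
\end{equation}
The second expression is a polynomial of degree at most $k$ in additive functions. On each $Q$, therefore, $\beta^{l,k}$ is a sum of functions of at most $k$ coordinates.

Let $\mathsf A_{j,l}$ average the $j$th coordinate over dyadic intervals of length $2^{-l}$, with $\mathsf A_{j,-1}=0$. The Haar projections $\mathsf P_{\bf l}=\prod_j(\mathsf A_{j,l_j}-\mathsf A_{j,l_j-1})$, for ${\bf l}\in\{0,1,\dots\}^d$, are mutually orthogonal and sum to the identity. If $l_j>l$, then $\mathsf P_{\bf l}$ annihilates $1_Q\,g$ whenever $g$ does not depend on $u_j$. So $\mathsf P_{\bf l}\beta^{l,k}=0$ if more than $k$ of the $l_j$ exceed $l$.

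Fix $0<\epsilon<1$, and put
\[
J=\Big\lfloor\frac{\sqrt{2\omega(1-\epsilon)\log n}}{\log2}\Big\rfloor,\qquad k_l=\Big\lceil\frac{(J-l)\log2}\omega\Big\rceil ,
\]
\[
\cI=\big\{{\bf l}:\ \#\{j:l_j>l\}\le k_l\text{ for }l=0,\dots,J\big\},\qquad b^*=\sum_{{\bf l}\in\cI}\mathsf P_{\bf l}\beta .
\]
Since $2^{-l}\rho^{k_l}\le2^{-J}$, \eqref{warm} and orthogonality give
\begin{equation}\label{approx}
\|\beta-b^*\|^2\le\sum_{l=0}^J\|\beta-\beta^{l,k_l}\|^2\le C\kappa d^2J^34^{-J}=\exp\big\{-(1+o(1))\sqrt{8\omega(1-\epsilon)\log n}\big\}.
\end{equation}
An element of $\cI$ has at most $k_0=O(\sqrt{\log n})$ nonzero entries, each at most $J$. Hence $|\cI|\le(1+dJ)^{k_0}=n^{o(1)}$. It also satisfies
\[
\sum_jl_j\le\sum_{l<J}k_l=\frac{J^2\log2}{2\omega}+O(J).
\]
Thus $\mathsf P_{\bf l}\beta$ is constant on each of $2^{\sum_jl_j}\le n^{1-\epsilon+o(1)}$ boxes that partition $\Omega$, and its values have $\ell_1$ norm at most $R=2^{k_0}B\sqrt\kappa=n^{o(1)}$.

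\medskip\noindent{\sc Step 3.} Upper bound for the logistic model.

Let $P\in\cL_1$. Compute $\hat\mu$ from the first half with $r=1$. By Lemma \ref{lweights}, $\sup_u|\hat\mu-\mu|_\infty\le n^{-2/5+o(1)}$ except with probability $C/p$, and we condition on such a first half. Let $\phi_1,\dots,\phi_H$ be the indicators of the boxes of all ${\bf l}\in\cI$. Then $H\le n^{1-\epsilon+o(1)}$ and $\sum_h\phi_h^2=|\cI|$.

Minimize the logistic loss on the second half, with features centered by $\hat\mu$, over $b=\sum_h\phi_hb_h$ with $|b_h|_1\le R$. Lemma \ref{lerm} gives $E\,\Xi\le n^{-\epsilon/2+o(1)}$. The function $b^*$ is admissible, and $|b^{*T}(\hat\mu-\mu)|\le n^{-2/5+o(1)}$. By Lemma \ref{lrisk}, the excess misclassification rate of the minimizer is at most a constant times its excess logistic loss. Its expectation is therefore at most
\[
C\|\beta-b^*\|^2+n^{-\epsilon/2+o(1)}+C/p .
\]
By \eqref{approx}, and since $\epsilon$ is arbitrary, this matches Step 1.\qed

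\end{document}
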